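# On the Near Optimality of Follow-the-Perturbed-Leader on All Totally Unimodular Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning over a combinatorial set $\mathcal X\subseteq\{0,1\}^d$ when only the total loss of each action is bounded. Fan, Maiti, Jamieson, Ratliff and Farina showed that the $O(\sqrt{T\log|\mathcal X|})$ regret of Hedge is near-optimal for every such set. Since Hedge can be intractable, they asked whether an efficiently constructible regularizer, or a variant of Follow-the-Perturbed-Leader (FTPL), can match it.

We answer both questions affirmatively for every set defined by a totally unimodular system. After polynomial-time preprocessing, FTPL with a fixed, correlated Gaussian perturbation solves one linear program per round and has regret $O(\log^2 d\,\sqrt{T\log|\mathcal X|})$. The result covers paths in directed acyclic graphs, unit-capacity flows, bipartite perfect matchings, stable matchings and order ideals. For order ideals, even the first round of Hedge is #BIS-hard to simulate.

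The key step is geometric: these polytopes have affine coordinates in which every vertex has $\ell_1$ norm $\widetilde O(\log|\mathcal X|)$. The same step gives regret $\widetilde O(\log|\mathcal X|\sqrt T)$ in polynomial time on every 2-level polytope with polynomially many facets. Finally, we show that the lifted-entropy template proposed by Fan et al. cannot give near-optimal bounds for all combinatorial sets.

## 1 Introduction

In combinatorial online learning, a learner repeatedly picks an action from a set $\mathcal X\subseteq\{0,1\}^d$ and pays a linear loss chosen by an adversary. In games, routing and allocation problems, it is natural to bound the loss of each action and leave the individual coordinates of the loss vector unrestricted. Under this normalization, Hedge (Freund and Schapire, 1997) has regret $O(\sqrt{T\log|\mathcal X|})$. Fan et al. (2025) proved that on no set can this be improved by more than a factor $O(\sqrt{\log d})$.

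Their theorem identifies the right regret for every set, but not how to attain it efficiently. Running Hedge means sampling from Gibbs distributions over $\mathcal X$, which is a counting problem. Counting is easy for paths in a directed acyclic graph (DAG). It can be hard even when optimization is a small linear program.

Order ideals are a good example. Let $\mathcal X$ consist of the downward-closed subsets of a poset with $d$ elements and width $W$. Then $2^W\le|\mathcal X|\le(d+1)^W$, so the optimal regret is $\widetilde\Theta(\sqrt{WT})$. Optimization is a minimum-cut computation. However, approximately uniform sampling is as hard as approximately counting independent sets in bipartite graphs, the problem known as #BIS (Dyer et al., 2004). General-purpose efficient methods have regret bounds polynomial in $d$, even when $W$ is much smaller than $d$.

Order ideals, paths, flows and bipartite matchings are all described by totally unimodular systems, the classical source of tractable combinatorial optimization. This suggests the following question:

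> *On every totally unimodular set, is linear programming enough to match the regret of Hedge?*

### 1.1 Our Contributions

We show that it is, up to logarithmic factors in $d$.

- **Near-Optimal FTPL:** In Theorem 5.1, we construct in expected polynomial time, for every totally unimodular set, a Gaussian perturbation with which FTPL has regret $O(\log^2d\,\sqrt{T\log|\mathcal X|})$. This is within $O(\log^{5/2}d)$ of the minimax regret of that particular set.
- **Near-Optimal Regularizers:** In Corollary 5.2, the same construction gives a strongly convex regularizer whose ratio of range to modulus is $O(\log^4d\,\log|\mathcal X|)$.
- **Sparse Coordinates:** In Theorem 3.2, we show that a totally unimodular or 2-level polytope with $F$ inequalities has a coordinate system, made of slack variables, in which every vertex has $\ell_1$ norm $O(\log^2F\,\log|\mathcal X|)$.

To our knowledge, no efficient near-optimal algorithm was known for general totally unimodular sets under this normalization, and a near-optimal FTPL algorithm is new even for DAGs.

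We also obtain results without total unimodularity.

- In Theorem 6.1, we show that FTPL is near-optimal on every downward-closed set. On every 2-level polytope with polynomially many facets, its regret is $\widetilde O(\log|\mathcal X|\sqrt T)$. The latter bound removes the polynomial dependence on the dimension, but exceeds the optimum by a factor $\widetilde O(\sqrt{\log|\mathcal X|})$.
- Fan et al. conjectured that negative entropy on a lifted set is near-optimal, and proposed a template for proving it. In Theorem 7.1, we show that this template loses a polynomial factor on the cuts of a complete graph, for every lift of polynomial dimension.

### 1.2 Related Works

**Efficient Versions of Hedge.** Takimoto and Warmuth (2003) and Farina et al. (2022) implement Hedge exactly when a suitable kernel is computable. For bipartite matchings, one can use the approximate sampler of Jerrum et al. (2004). Fan et al. (2025) give near-optimal regularizers for DAGs, and Soleymani et al. (2026) show that Hedge has the optimal rate on every treeplex. Gatmiry et al. (2024) compute optimal regularizers for general convex sets in time exponential in the dimension.

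**Follow-the-Perturbed-Leader.** The bounds of Kalai and Vempala (2005) and Cohen and Hazan (2015) depend on coordinatewise norms of the losses, as do those for Component Hedge (Koolen et al., 2010). We use the smoothing view of FTPL due to Abernethy et al. (2014). Perturbing features of the actions appears in Dudík et al. (2020). Part (a) of our Lemma 4.1 is a close relative of their analysis and of the winner-gap lemma of Beier and Vöcking (2006). Obtaining correlated Gaussian noise from a matrix factorization, with hereditary discrepancy controlling its size, is an idea from differential privacy (Nikolov et al., 2013).

Black-box optimization is known to be weaker than explicit access to the action set (Hazan and Koren, 2016; Wu, 2026). Our preprocessing reads the inequalities.

**Vertices and Facets.** Figiel et al. (1977) proved that a centrally symmetric polytope with $N$ vertices and $F$ facets has dimension $O(\log N\log F)$. Barvinok (2013) extended this to certain nonsymmetric polytopes. Lemma 3.1 uses the same ingredients, John's ellipsoid and Gaussian measure, and replaces dimension by sparsity. For DAGs, sparse coordinates come from the heavy spanning tree used by Maiti et al. (2025). Our rounding step follows the sampling and counting arguments of Karger (1998, 1999).

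## 2 Preliminaries

Fix $\mathcal X\subseteq\{0,1\}^d$ with $d\ge2$ and $N:=|\mathcal X|\ge2$. In round $t$, the learner picks $x_t\in\mathcal X$. At the same time, the adversary picks $y_t\in\mathcal Y$ as a function of the past. The learner then observes $y_t$. Its regret is
$$\mathrm{Regret}(T):=\sum_{t=1}^T\langle x_t,y_t\rangle-\min_{x\in\mathcal X}\sum_{t=1}^T\langle x,y_t\rangle .$$

**Assumption 2.1.** The loss set is $\mathcal Y:=\{y:\|y\|_*\le1\}$, where $\|y\|_*:=\max_{x\in\mathcal X}|\langle x,y\rangle|$.

Our benchmark is the following lower bound.

**Theorem 2.2** (Fan et al., 2025). *For every $\mathcal X$ and every $T\ge\log|\mathcal X|$, every algorithm has expected regret $\Omega(\sqrt{T\log|\mathcal X|/\log d})$ on some loss sequence.*

**Descriptions and Bases.** Let $P:=\mathrm{co}(\mathcal X)$, $E:=\mathrm{span}(\mathcal X-\mathcal X)$ and $r:=\dim E$. A *description* of $\mathcal X$ consists of its affine hull and of affine functions $s_i(x)=\langle a_i,x\rangle+b_i$ for $i\in[F]$, called *slacks*, such that
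$$P=\{x\in\mathrm{aff}(\mathcal X):s_i(x)\ge0\text{ for all }i\}.$$
Since $P$ is bounded, $F\ge r+1$ and the functionals $\langle a_i,\cdot\rangle$ span the dual of $E$.

A *basis* is a set $B\subseteq[F]$ of $r$ indices whose functionals form a basis of this dual. The vector $s_B(x):=(s_i(x))_{i\in B}$ then determines $x\in\mathrm{aff}(\mathcal X)$.

**Definition 2.3.** A matrix is *totally unimodular* (TU) if all its square subdeterminants lie in $\{0,\pm1\}$.

- $\mathcal X$ is a *TU set* if $\mathcal X=\{x\in\mathbb Z^d:Ax+b\ge0\}$, where $A$ is TU, $b$ is integral, and the system includes the bounds $0\le x_j\le1$.
- $\mathcal X$ is a *2-level set* if it has a description whose slacks take only the values $0$ and $1$ on $\mathcal X$.

By Lemma D.2(i), the system defining a TU set is a description. By Lemma D.2(iv), we may assume $F=O(d^2)$ after discarding redundant copies of rows.

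**Follow-the-Perturbed-Leader.** Let $\varphi:\mathbb R^d\to\mathbb R^k$ be affine and injective on $\mathcal X$, and let $\eta>0$. In round $t$, $\mathrm{FTPL}(\varphi,\eta)$ draws a fresh standard Gaussian vector $g_t\in\mathbb R^k$ and plays
$$x_t:=\arg\min_{x\in\mathcal X}\Big\{\eta\sum_{\tau<t}\langle x,y_\tau\rangle-\langle g_t,\varphi(x)\rangle\Big\}.$$
This is one linear program over $P$, and its solution is almost surely unique. In statements about running time, we treat Gaussian samples and solutions of semidefinite programs as exact real numbers.

**General Notation.** We write $[k]:=\{1,\dots,k\}$, $\log$ for the base-2 logarithm and $\ln$ for the natural logarithm. The notation $\widetilde O$ hides powers of $\log d$ and $\log F$. Set $\lambda_F:=\sqrt{2\ln(2F)}$. For a standard Gaussian vector $g$ and at most $F$ vectors $u_i$ of Euclidean norm at most $1$, we use the standard bound
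$$\mathbb E\max_i|\langle u_i,g\rangle|\le\lambda_F. \tag{1}$$

## 3 Sparse Coordinates from Few Inequalities

An action can have many nonzero slacks even when $\log N$ is small. In this section, we show that a well-chosen basis removes this redundancy. We first treat a single point of $P$. Let
$$m_0:=48\ln(24F)\ln N .$$

**Lemma 3.1.** *Let $\mathcal X$ be a TU set or a 2-level set with $F$ slacks. For every $z\in P$ there is a basis $B$ with $\sum_{i\in B}s_i(z)\le m_0$.*

The idea is to perturb $z$ by a Gaussian vector and then round to a vertex without bias. Because there are few inequalities, the perturbation can be large relative to the slacks of $z$ and still remain in $P$. An independent slack of size $s_i(z)$ then forces the vertex to carry about $s_i(z)/\log F$ bits of information about the perturbation. A vertex carries at most $\log N$ bits in total.

The minimax theorem turns Lemma 3.1 into a random basis that is sparse on average at every action. Sampling from its marginals gives one basis that works for all actions.

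**Theorem 3.2.** *Let $\mathcal X$ be a TU set or a 2-level set with $F$ slacks. Given the description, one can find in expected polynomial time a basis $B$ such that*
$$\max_{x\in\mathcal X}\sum_{i\in B}s_i(x)\le m:=24\lceil\ln(8F)\rceil\,m_0=O(\log^2F\,\log|\mathcal X|).$$

Both proofs are in Appendix A. The theorem is tight up to powers of $\log F$ for every set. Indeed, if the left side equals $k$, then $s_B$ embeds $\mathcal X$ in the nonnegative integer vectors of sum at most $k$, so $N\le F^k$.

## 4 The Stability of FTPL

Under Assumption 2.1, a loss vector can be much larger than the perturbation, so the usual argument of shifting the noise distribution does not apply. Instead, we use the fact that the leader moves in integer jumps. Define
$$\Phi(\theta):=\mathbb E\max_{x\in\mathcal X}\{\langle\theta,x\rangle+\langle g,\varphi(x)\rangle\},$$
and let $\bar x(\theta)$ be the expectation of the maximizer.

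**Lemma 4.1.** *Let $\omega\ge\Phi(0)$, and suppose that one of the following holds.*

*(a) The map $\varphi$ takes values in $\mathbb Z^k$ on $\mathcal X$. In this case, set $\kappa:=4\omega$.*

*(b) There are functions $s_1,\dots,s_F:\mathcal X\to\mathbb Z_{\ge0}$ with the following two properties. In this case, set $\kappa:=4\lambda_F$.*

- *For each $i$ there is $u_i$ with $\|u_i\|_2\le1$ such that $s_i(x)-\langle u_i,\varphi(x)\rangle$ is constant on $\mathcal X$.*
- *For each $y\in\mathcal Y$ there is $c\in\mathbb R^F$ such that $\langle x,y\rangle-\sum_ic_is_i(x)$ is constant on $\mathcal X$ and $\sum_i|c_i|s_i(x)\le2$ on $\mathcal X$.*

*Then, for all $\theta\in\mathbb R^d$, $y\in\mathcal Y$ and $\eta>0$,*
$$\Phi(\theta+\eta y)\le\Phi(\theta)+\eta\langle\bar x(\theta),y\rangle+\kappa\eta^2/2. \tag{2}$$
*Moreover, with $\eta=\sqrt{2\omega/(\kappa T)}$, the algorithm $\mathrm{FTPL}(\varphi,\eta)$ satisfies $\mathbb E[\mathrm{Regret}(T)]\le\sqrt{2\kappa\omega T}$.*

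Part (b) says that the noise only has to mask each slack separately, although a loss may combine many slacks. The reason is that an integer jump $\Delta s_i$ satisfies $|\Delta s_i|\le(\Delta s_i)^2$. The proof is in Appendix B.

## 5 The Near Optimality of FTPL on Totally Unimodular Sets

We now need noise that masks every slack and has little effect on the value of any action. By Theorem 3.2, the effect is small as soon as the noise is small on each basis coordinate. Total unimodularity makes these two requirements compatible.

**Theorem 5.1.** *Let $\mathcal X\subseteq\{0,1\}^d$ be a TU set. From its defining system, one can compute in expected polynomial time an affine map $\varphi$ with the following property. For every $T\ge1$ there is an explicit $\eta$ such that, against every adaptive adversary, $\mathrm{FTPL}(\varphi,\eta)$ satisfies*
$$\mathbb E[\mathrm{Regret}(T)]\le O\Big(\log^2d\,\sqrt{T\log|\mathcal X|}\Big).$$

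*Proof.* Take $B$ and $m$ from Theorem 3.2.

We first express every slack in this basis. The affine hull of a polyhedron is cut out by the inequalities that are tight on all of it. Hence there are $d-r$ linearly independent rows of $A$ whose common kernel is $E$. Together with the rows in $B$, they form an invertible submatrix $A_0$. By Lemma D.2(ii), the matrix $AA_0^{-1}$ is TU. Its columns indexed by $B$ form a TU matrix $M$ with
$$s_i(x)-s_i(x')=\sum_{j\in B}M_{ij}\big(s_j(x)-s_j(x')\big)\qquad\text{for all }x,x'\in\mathcal X,\ i\in[F]. \tag{3}$$

By Lemma D.2(iii), $M$ has hereditary discrepancy at most $1$. Lemma D.3 therefore gives, in polynomial time, a factorization $M=UV$. The rows $u_i$ of $U$ have norm at most $1$, and the columns $v_j$ of $V$ have norm at most $\gamma=O(\log F)$. Define
$$\varphi(x):=V s_B(x)=\sum_{j\in B}s_j(x)\,v_j .$$

Next we check condition (b) of Lemma 4.1. The slacks are nonnegative integers on $\mathcal X$. By (3), each function $s_i-\langle u_i,\varphi\rangle$ is constant on $\mathcal X$. In particular, $\varphi$ is injective on $\mathcal X$. For $y\in\mathcal Y$, linear programming duality gives $c\ge0$ such that
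$$\sum_ic_is_i(x)=\langle x,y\rangle-\min_{x'\in\mathcal X}\langle x',y\rangle\in[0,2]\qquad\text{for all }x\in\mathcal X .$$
Thus we may take $\kappa=4\lambda_F$.

Finally, sparsity and (1) give
$$\Phi(0)=\mathbb E\max_{x\in\mathcal X}\sum_{j\in B}s_j(x)\langle g,v_j\rangle\le m\,\mathbb E\max_{j\in B}|\langle g,v_j\rangle|\le m\gamma\lambda_F=:\omega .$$
With $\eta=\sqrt{m\gamma/(2T)}$, Lemma 4.1 bounds the expected regret by
$$\lambda_F\sqrt{8m\gamma T}=O\big(\log^2F\,\sqrt{T\log N}\big).$$
Since $F=O(d^2)$, the theorem follows. ∎

By Theorem 2.2, this is within $O(\log^{5/2}d)$ of the minimax regret of $\mathcal X$ whenever $T\ge\log|\mathcal X|$.

The theorem applies directly to $m$-sets, multitask learning, paths in DAGs, unit-capacity flows, bipartite perfect matchings and order ideals. The proof uses only that the losses of two actions differ by at most $2$, so it also applies to injective affine images of TU sets. These include stable matchings (Aprile et al., 2018), and the strategy sets of extensive-form and Colonel Blotto games through their DAG representations (Maiti et al., 2025).

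### 5.1 A Near-Optimal Regularizer

Let $\|z\|:=\max_{y\in\mathcal Y}\langle y,z\rangle$ for $z\in\mathrm{span}(\mathcal X)$. This is the primal norm used by Fan et al.

**Corollary 5.2.** *Take $\varphi,\kappa,\omega$ from the proof of Theorem 5.1, and let $\psi(x):=\sup_\theta\{\langle\theta,x\rangle-\Phi(\theta)\}$. On $P$, the function $\psi$ takes values in $[-\omega,0]$ and is $(1/\kappa)$-strongly convex with respect to $\|\cdot\|$, where $\kappa\omega=O(\log^4d\,\log|\mathcal X|)$. For every $\theta$, one linear program samples an action whose mean maximizes $\langle\theta,x\rangle-\psi(x)$ over $P$.*

*Proof.* Choosing $\theta=0$ gives $\psi\ge-\omega$. Jensen's inequality gives $\Phi(\theta)\ge\langle\theta,x\rangle$ for $x\in P$, so $\psi\le0$ on $P$. By (2), the convex function $\Phi$ is $\kappa$-smooth with respect to $\|\cdot\|_*$, which is a norm on $\mathrm{span}(\mathcal X)$. The conjugate of a $\kappa$-smooth convex function is $(1/\kappa)$-strongly convex in the dual norm (Kakade et al., 2012). The maximizer in the last claim is $\nabla\Phi(\theta)=\bar x(\theta)$. ∎

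## 6 FTPL without Total Unimodularity

The same tools apply to two further classes. Call $\mathcal X$ *downward closed* if $x\in\mathcal X$, $x'\in\{0,1\}^d$ and $x'\le x$ imply $x'\in\mathcal X$. This class needs no description beyond a linear optimization oracle.

**Theorem 6.1.**

*(i) If $\mathcal X$ is downward closed, then FTPL with $\varphi(x)=x$ and a suitable $\eta$ has expected regret at most $4\sqrt{T\log|\mathcal X|\ln(2d)}$.*

*(ii) If $\mathcal X$ is a 2-level set with $F$ slacks, then a map $\varphi$ computable in expected polynomial time gives expected regret $O(\log^{5/2}F\,\log|\mathcal X|\sqrt T)$.*

*Proof.* For (i), apply Lemma 4.1(b) with $s_i(x)=x_i$ and $c=y$. Restricting an action $x$ to the positive coordinates of $y$ gives an action, and so does restricting it to the negative coordinates. Hence $\sum_i|y_i|x_i\le2$. Also $2^{\|x\|_1}\le N$, so by (1) we may take $\omega=\lambda_d\log N$.

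For (ii), let $\varphi:=s_B$, with $B$ from Theorem 3.2. By (1), we may take $\omega=m\lambda_F$. Lemma 4.1(a) bounds the expected regret by $m\lambda_F\sqrt{8T}$. ∎

## 7 The Sub-Optimality of the Lifted-Entropy Template on Cuts

The template of Fan et al. (2025, Appendix E) chooses a lift $\Lambda:\mathcal X\to\{0,1\}^D$ and replaces each $y\in\mathcal Y$ by a vector $y'\in\mathbb R^D$ such that $\langle\Lambda(x),y'\rangle-\langle x,y\rangle$ is constant on $\mathcal X$. We allow $y'$ to have negative entries.

Let $R$ be the range of $h(z):=\sum_j(z_j\ln z_j-z_j)$ over $\mathrm{co}(\Lambda(\mathcal X))$. Suppose that $\sum_j\Lambda(x)_j(y'_j)^2\le\nu$ for all $x$ and $y$. The regret bound supplied by the template is
$$R/\eta+\eta\nu T\ge2\sqrt{R\nu T}.$$

**Theorem 7.1.** *Let $\mathcal X$ be the set of cut vectors of the complete graph on $n\ge3$ vertices, so that $d=\binom n2$ and $\log|\mathcal X|=n-1$. Every lift as above satisfies*
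$$R\nu\ge\Omega\big(n^2/\log(2D)\big).$$

For polynomial $D$, the template therefore gives no better than $\widetilde\Omega(n\sqrt T)$, whereas Hedge has regret $O(\sqrt{nT})$. The statement needs no complexity assumption. It concerns the bound certified by the template, and does not exclude a different analysis of entropic methods. The proof is in Appendix C.

## 8 Conclusion and Future Works

On every totally unimodular set, one linear program per round attains the regret of Hedge up to logarithmic factors. For this class, this answers the questions of Fan et al. on efficient regularizers and on FTPL. Near-optimal learning on these sets does not require counting.

We do not settle those questions for arbitrary combinatorial sets. The most immediate open problem is to replace $\log|\mathcal X|$ by its square root in Theorem 6.1(ii). It would also be interesting to treat polytopes with exponentially many facets, such as common bases of two matroids, and to determine how much of the factor $\log^2d$ is necessary for FTPL.

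## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- M. Aprile, A. Cevallos, Y. Faenza. On 2-level polytopes arising in combinatorial settings. SIAM J. Discrete Math., 2018.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Barvinok. A bound for the number of vertices of a polytope with applications. Combinatorica, 2013.
- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.
- A. Cohen, T. Hazan. Following the perturbed leader for online structured learning. ICML, 2015.
- M. Dudík, N. Haghtalab, H. Luo, R. Schapire, V. Syrgkanis, J. Wortman Vaughan. Oracle-efficient online learning and auction design. J. ACM, 2020.
- M. Dyer, L. A. Goldberg, C. Greenhill, M. Jerrum. The relative complexity of approximate counting problems. Algorithmica, 2004.
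- Z. Fan, A. Maiti, K. Jamieson, L. J. Ratliff, G. Farina. On the universal near optimality of Hedge in combinatorial settings. NeurIPS, 2025. arXiv:2510.17099.
- G. Farina, C.-W. Lee, H. Luo, C. Kroer. Kernelized multiplicative weights for 0/1-polyhedral games. ICML, 2022.
- T. Figiel, J. Lindenstrauss, V. Milman. The dimension of almost spherical sections of convex bodies. Acta Math., 1977.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- K. Gatmiry, J. Schneider, S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
- D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC, 2007.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
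- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. J. ACM, 2004.
- S. Kakade, S. Shalev-Shwartz, A. Tewari. Regularization techniques for learning with matrices. JMLR, 2012.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- D. Karger. Random sampling and greedy sparsification for matroid optimization problems. Math. Programming, 1998.
- D. Karger. Random sampling in cut, flow, and network design problems. Math. Oper. Res., 1999.
- W. Koolen, M. Warmuth, J. Kivinen. Hedging structured concepts. COLT, 2010.
- A. Maiti, Z. Fan, K. Jamieson, L. J. Ratliff, G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.
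- J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. IMRN, 2020.
- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC, 2013.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- A. Soleymani, Z. Fan, L. J. Ratliff, P. Jaillet, G. Farina. Tropical Gaussian anticoncentration: optimal instance-dependent bounds for online learning in extensive-form games. arXiv:2611.11877, 2026.
- E. Takimoto, M. Warmuth. Path kernels and multiplicative updates. JMLR, 2003.
- C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

## A Deferred Proofs from Section 3

### Proof of Lemma 3.1

Let $\rho_i:=\min\{s_i(z),1\}$ and
$$P_z:=\{x\in P:\lfloor s_i(z)\rfloor-1\le s_i(x)\le\lceil s_i(z)\rceil+1\text{ for all }i\}.$$
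The vertices of $P_z$ lie in $\mathcal X$. For a TU set this follows from Lemma D.2(i), and for a 2-level set $P_z=P$.

If $v$ is a random vertex of $P_z$ with mean $z$, then
$$\mathrm{Var}(s_i(v))\le3\rho_i. \tag{4}$$
Indeed, if $s_i(z)\le1$, then $s_i(v)\in[0,2]$ and $\mathbb E[s_i(v)^2]\le2\rho_i$. Otherwise $\rho_i=1$ and $s_i(v)$ lies in an interval of length at most $3$, so its variance is at most $9/4$.

**Step 1: the greedy basis.** Scan the slacks in nondecreasing order of $s_i(z)$. Keep an index whenever its functional on $E$ is independent of those already kept, and call the resulting basis $B$.

The slacks with $s_i(z)\le1$ already span the dual of $E$. For a TU set they include the coordinate bounds, and for a 2-level set they are all the slacks. Hence $s_i(z)=\rho_i$ for $i\in B$.

For $t\in[0,1)$, let
$$E_t:=\{u\in E:\langle a_i,u\rangle=0\text{ whenever }\rho_i\le t\}.$$
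By the greedy rule, exactly $\dim E_t$ elements of $B$ have $\rho_i>t$. Therefore
$$\sum_{i\in B}s_i(z)=\int_0^1\dim E_t\,dt. \tag{5}$$
If $E_0=\{0\}$, we are done. Otherwise let $k:=\dim E_0$ and $I:=\{i:\rho_i>0\}$.

**Step 2: John's decomposition.** The set
$$C:=\{u\in E_0:|\langle a_i,u\rangle|\le\rho_i\text{ for all }i\in I\}$$
is a symmetric polytope with nonempty interior in $E_0$, and $z+C\subseteq P_z$. By Lemma D.1, there are a linear isomorphism $J:\mathbb R^k\to E_0$ and weights $\sigma_i\ge0$ such that the vectors $q_i:=J^\top a_i/\rho_i$ satisfy
$$\|q_i\|_2\le1,\qquad\|q_i\|_2=1\text{ whenever }\sigma_i>0,\qquad\sum_{i\in I}\sigma_iq_iq_i^\top=I_k.$$

Let $\Pi_t$ be the orthogonal projection onto $J^{-1}E_t$. It annihilates $q_i$ whenever $\rho_i\le t$. Thus
$$\dim E_t=\mathrm{tr}\,\Pi_t=\sum_{i\in I}\sigma_i\|\Pi_tq_i\|_2^2\le\sum_{i:\rho_i>t}\sigma_i.$$
Integrating and using (5), we obtain
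$$\sum_{i\in B}s_i(z)\le\sum_{i\in I}\sigma_i\rho_i. \tag{6}$$

**Step 3: perturb and round.** Let $g$ be a standard Gaussian vector in $\mathbb R^k$. Put $\tau:=\sqrt{2\ln(24F)}$, and let $G$ be the event that $|\langle q_i,g\rangle|\le\tau$ for all $i\in I$. Then $\mathbb P(G^c)\le2Fe^{-\tau^2/2}=1/12$.

The point $z':=z+\tau^{-1}\mathbf 1_G\,Jg$ lies in $z+C\subseteq P_z$. Using a fixed triangulation of $P_z$, draw a vertex $v$ of $P_z$ with $\mathbb E[v\mid g]=z'$. By symmetry, $\mathbb Ev=z$. Let $\mu(v):=\mathbb E[g\mid v]$.

Fix $i$ with $\sigma_i>0$. Then $\langle q_i,g\rangle$ is a standard Gaussian variable, and Cauchy–Schwarz gives $\mathbb E[\langle q_i,g\rangle^2\mathbf 1_{G^c}]\le\sqrt{3/12}=1/2$. Conditioning first on $v$ and then on $g$,
$$\mathbb E\big[\langle q_i,\mu(v)\rangle(s_i(v)-s_i(z))\big]=\mathbb E\big[\langle q_i,g\rangle(s_i(z')-s_i(z))\big]=\frac{\rho_i}{\tau}\,\mathbb E[\langle q_i,g\rangle^2\mathbf 1_G]\ge\frac{\rho_i}{2\tau}.$$
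By Cauchy–Schwarz and (4), it follows that $\rho_i\le12\tau^2\,\mathbb E\langle q_i,\mu(v)\rangle^2$. Multiplying by $\sigma_i$ and summing gives
$$\sum_{i\in I}\sigma_i\rho_i\le12\tau^2\,\mathbb E\|\mu(v)\|_2^2. \tag{7}$$

**Step 4: a vertex carries little information.** Let $x$ be a vertex with $p_x:=\mathbb P(v=x)>0$. By Jensen's inequality,
$$e^{\|\mu(x)\|_2^2}\le\mathbb E\big[e^{\langle\mu(x),g\rangle}\mid v=x\big]\le e^{\|\mu(x)\|_2^2/2}/p_x.$$
Hence $\|\mu(x)\|_2^2\le2\ln(1/p_x)$. Averaging over $x$ gives $\mathbb E\|\mu(v)\|_2^2\le2\ln N$. Together with (6) and (7), this yields
$$\sum_{i\in B}s_i(z)\le24\tau^2\ln N=m_0 .\qquad∎$$

### Proof of Theorem 3.2

**Step 1: a fractional basis.** By Lemma 3.1 and the minimax theorem, there is a distribution $\mathcal D$ over bases whose marginals $w_i:=\mathbb P_{B\sim\mathcal D}(i\in B)$ satisfy
$$\sum_iw_is_i(x)\le m_0\qquad\text{for all }x\in\mathcal X. \tag{8}$$
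Note that $\sum_iw_i=r$.

The ellipsoid method finds such a vector $w$ in polynomial time (Grötschel et al., 1988). Indeed, the greedy algorithm optimizes over the convex hull of the bases, which gives a separation algorithm for it. The constraints (8) are separated by a linear program over $P$.

**Step 2: unit moves.** Let $\mathcal U$ be the set of nonzero $u\in E$ with $\langle a_i,u\rangle\in\{0,\pm1\}$ for all $i$. Write
$$S(u):=\{i:\langle a_i,u\rangle\ne0\},\qquad w(u):=\sum_{i\in S(u)}w_i .$$

Fix $x_0\in\mathcal X$. We claim that every $x\in\mathcal X$ can be written as $x_0+\sum_lu_l$ with $u_l\in\mathcal U$ and
$$|s_i(x)-s_i(x_0)|=\sum_l|\langle a_i,u_l\rangle|\qquad\text{for all }i. \tag{9}$$
For $x=x_0$ the sum is empty, so assume $u:=x-x_0\neq0$. For a 2-level set, the single term $u$ suffices.

For a TU set, let $k:=\max_i|\langle a_i,u\rangle|$. The system
$$\lfloor\langle a_i,u\rangle/k\rfloor\le\langle a_i,u'\rangle\le\lceil\langle a_i,u\rangle/k\rceil\qquad(i\in[F])$$
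is bounded and TU, and it is satisfied by $u/k$. It therefore has an integral solution $u_1$. Each $\langle a_i,u_1\rangle$ equals either $0$ or the sign of $\langle a_i,u\rangle$, and it is nonzero when $|\langle a_i,u\rangle|=k$. Thus every slack of $x_0+u_1$ lies between its values at $x_0$ and at $x$. It follows that $x_0+u_1\in\mathcal X$ and $u_1\in\mathcal U$. Replacing $x_0$ by $x_0+u_1$ reduces $k$ by one, and induction proves (9).

**Step 3: there are few light moves.** Every basis meets $S(u)$, so $w(u)=\mathbb E_{\mathcal D}|B\cap S(u)|\ge1$.

Let $t\ge1$ be an integer. If $w(u)\le t$, then Markov's inequality gives $|B\cap S(u)|\le2t$ with probability at least $1/2$ under $\mathcal D$. A move is determined by its values on a basis. Hence each fixed basis has this property for at most $(2r+1)^{2t}\le(2F)^{2t}$ moves. Double counting gives
$$|\{u\in\mathcal U:w(u)\le t\}|\le2(2F)^{2t}. \tag{10}$$

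**Step 4: sampling.** Let $\ell:=\lceil\ln(8F)\rceil$. Draw $r\ell$ indices independently, choosing $i$ with probability $w_i/r$. Consider the following three events.

1. *The drawn functionals span the dual of $E$.* If the current span has codimension $k$, then every basis has at least $k$ elements outside it. The next draw therefore enlarges the span with probability at least $k/r$. The expected final codimension is at most $r(1-1/r)^{r\ell}\le1/8$, so this event fails with probability at most $1/8$.

2. *For every $u\in\mathcal U$, the number $Z_u$ of draws in $S(u)$ is at most $10\ell w(u)$.* We have $\mathbb Ee^{Z_u}\le e^{(e-1)\ell w(u)}$. With $t:=\lceil w(u)\rceil\le2w(u)$, this gives $\mathbb P(Z_u\ge5\ell t)\le e^{-3\ell t}\le(8F)^{-3t}$. By (10), the event fails with probability at most $\sum_{t\ge1}2(2F)^{2t}(8F)^{-3t}<1/8$.

3. *The sum of $s_i(x_0)$ over the draws is at most $4\ell m_0$.* By (8) and Markov's inequality, this fails with probability at most $1/4$.

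All three events hold with probability at least $1/2$. In that case, let $B$ be any basis among the drawn indices. For every $x\in\mathcal X$, using (9) twice and then (8),
$$
\begin{aligned}
\sum_{i\in B}s_i(x)&\le4\ell m_0+\sum_l|B\cap S(u_l)|\le4\ell m_0+10\ell\sum_lw(u_l)\\
&=4\ell m_0+10\ell\sum_iw_i|s_i(x)-s_i(x_0)|\le24\ell m_0 .
\end{aligned}
$$
One linear program checks whether a candidate basis satisfies this bound. Repeating until it does takes at most two trials in expectation. ∎

## B Deferred Proof from Section 4

### Proof of Lemma 4.1

For $\beta>0$, define
$$\Phi_\beta(\theta):=\mathbb E\,\frac1\beta\ln\sum_{x\in\mathcal X}\exp\big(\beta(\langle\theta,x\rangle+\langle g,\varphi(x)\rangle)\big).$$
Let $p=p_{\theta,g}$ be the distribution on $\mathcal X$ proportional to the summands, and write $p(f)$ for the mean of $f$ under $p$. For $y\in\mathcal Y$, put $f_y(x):=\langle x,y\rangle$. The first and second derivatives of $\Phi_\beta$ in direction $y$ are $\mathbb E\,p(f_y)$ and $\beta\,\mathbb E\,\mathrm{Var}_p(f_y)$. We show that the second is at most $\kappa$ at every $\theta$.

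Suppose that $f-\langle u,\varphi\rangle$ is constant on $\mathcal X$. The derivative of $p(f)$ with respect to $g$ in direction $u$ is then $\beta\,\mathrm{Var}_p(f)$. Gaussian integration by parts gives
$$\beta\,\mathbb E\,\mathrm{Var}_p(f)=\mathbb E\big[\langle u,g\rangle\,p(f)\big]. \tag{11}$$
We also use $\mathrm{Var}_p(f)=\frac12\mathbb E(\Delta f)^2$, where $\Delta f:=f(x)-f(x')$ for independent $x,x'\sim p$. Note that $|\Delta f_y|\le2$.

**Case (a).** Distinct actions have distinct integer images under $\varphi$, so $(\Delta f_y)^2\le4\|\Delta\varphi\|_2^2$. Applying (11) to each coordinate of $\varphi$,
$$\beta\,\mathbb E\,\mathrm{Var}_p(f_y)\le4\,\mathbb E\langle g,p(\varphi)\rangle\le4\Phi(0)\le\kappa .$$

**Case (b).** Since each $\Delta s_i$ is an integer,
$$(\Delta f_y)^2\le2|\Delta f_y|\le2\sum_i|c_i||\Delta s_i|\le2\sum_i|c_i|(\Delta s_i)^2 .$$
Apply (11) to each $s_i$. Using $p(s_i)\ge0$, $\sum_i|c_i|p(s_i)\le2$ and (1),
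$$\beta\,\mathbb E\,\mathrm{Var}_p(f_y)\le2\,\mathbb E\sum_i|c_i|\,p(s_i)\langle u_i,g\rangle\le4\,\mathbb E\max_i|\langle u_i,g\rangle|\le\kappa .$$

**Passing to the limit.** In both cases, Taylor's theorem gives
$$\Phi_\beta(\theta+\eta y)\le\Phi_\beta(\theta)+\eta\,\mathbb E\,p(f_y)+\kappa\eta^2/2 .$$
We have $|\Phi_\beta-\Phi|\le(\ln N)/\beta$. As $\beta\to\infty$, the distribution $p$ concentrates on the almost surely unique maximizer. Bounded convergence proves (2).

**The regret bound.** Let $\theta_t:=-\eta\sum_{\tau<t}y_\tau$. Apply (2) at $\theta_t$ with $y=-y_t$ and sum over $t$. For every loss sequence,
$$\eta\sum_{t=1}^T\langle\bar x(\theta_t),y_t\rangle\le\Phi(0)-\Phi(\theta_{T+1})+\kappa\eta^2T/2 .$$
By Jensen's inequality, $\Phi(\theta_{T+1})\ge-\eta\min_{x\in\mathcal X}\sum_t\langle x,y_t\rangle$. Since $g_t$ is fresh, $\mathbb E\langle x_t,y_t\rangle=\mathbb E\langle\bar x(\theta_t),y_t\rangle$ even against an adaptive adversary. Therefore
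$$\mathbb E[\mathrm{Regret}(T)]\le\omega/\eta+\kappa\eta T/2=\sqrt{2\kappa\omega T}.\qquad∎$$

## C Deferred Proof from Section 7

### Proof of Theorem 7.1

We use a Fourier level inequality, in the spirit of the one-way communication lower bound of Gavinsky et al. (2007).

Let $\sigma$ be uniform on $\{\pm1\}^n$, and let $x(\sigma)_{ab}:=(1-\sigma_a\sigma_b)/2$ be its cut vector. Put $f_j(\sigma):=\Lambda(x(\sigma))_j$ and $p_j:=\mathbb Ef_j$. We ignore coordinates with $p_j=0$. Then
$$R\ge\mathbb E\,h(\Lambda(x(\sigma)))-h(p)=\sum_jp_j\ln(1/p_j). \tag{12}$$

Every coordinate vector $e_{ab}$ lies in $\mathcal Y$, so $\Lambda$ is injective. Hence $\Lambda(x(\sigma))$ differs from its coordinatewise majority vector with probability at least $1/2$. This gives $\sum_j\min\{p_j,1-p_j\}\ge1/2$. Since $p\ln(1/p)\ge p(1-p)$, inequality (12) implies $R\ge1/4$.

Let $\hat f_j(ab):=\mathbb E[f_j(\sigma)\sigma_a\sigma_b]$ and $W_j:=\sum_{a<b}\hat f_j(ab)^2$. If $y'$ represents $e_{ab}$, then taking the correlation with $\sigma_a\sigma_b$ gives $-1/2=\sum_jy'_j\hat f_j(ab)$. Since $\sum_jp_j(y'_j)^2\le\nu$, Cauchy–Schwarz yields $1/4\le\nu\sum_j\hat f_j(ab)^2/p_j$. Summing over pairs,
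$$d/4\le\nu\sum_jW_j/p_j. \tag{13}$$

We bound the terms in three ranges.

- If $p_j>1/e$, Parseval's identity gives $W_j/p_j\le1-p_j\le e\,p_j\ln(1/p_j)$.
- If $(2D)^{-2}\le p_j\le1/e$, Lemma D.4 gives $W_j/p_j\le2e^2\ln(2D)\,p_j\ln(1/p_j)$.
- If $p_j<(2D)^{-2}$, Lemma D.4 and the bound $\sqrt p\,\ln^2(1/p)\le16/e^2$ give $W_j/p_j\le16\sqrt{p_j}\le8/D$.

By (12) and $R\ge1/4$, the sum in (13) is at most $(2e^2\ln(2D)+32)R$. The theorem follows. ∎

## D Auxiliary Lemmas

**Lemma D.1** (John's theorem; see Ball, 1997). *Let $C=\{u:|\langle\alpha_i,u\rangle|\le1\text{ for all }i\}$ be a bounded polytope in a $k$-dimensional space. Let $J$ map the Euclidean unit ball of $\mathbb R^k$ linearly onto the ellipsoid of maximum volume in $C$, and set $q_i:=J^\top\alpha_i$. Then $\|q_i\|_2\le1$ for all $i$. There are weights $\sigma_i\ge0$, supported on indices with $\|q_i\|_2=1$, such that $\sum_i\sigma_iq_iq_i^\top=I_k$.*

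The *hereditary discrepancy* of a matrix $M$ is
$$\mathrm{herdisc}(M):=\max_S\min_{\epsilon\in\{\pm1\}^S}\|M_S\,\epsilon\|_\infty,$$
where $S$ ranges over sets of columns.

**Lemma D.2** (see Schrijver, 1986, Chapters 19 and 21). *Let $A$ be a TU matrix with $d$ columns. Duplicating or negating rows, and adding unit rows, preserve total unimodularity. Moreover:*

*(i) (Hoffman–Kruskal) For integral $b$, every vertex of $\{x:Ax+b\ge0\}$ is integral.*

*(ii) If $A_0$ is an invertible $d\times d$ submatrix of $A$, then $AA_0^{-1}$ is TU.*

*(iii) (Ghouila-Houri) $\mathrm{herdisc}(A)\le1$.*

*(iv) (Heller) $A$ has at most $d^2+d+1$ distinct rows.*

**Lemma D.3** (Matoušek et al., 2020). *Every real matrix $M$ with $F\ge2$ rows has a factorization $M=UV$ in which the rows of $U$ have Euclidean norm at most $1$ and the columns of $V$ have Euclidean norm $O(\log F)\cdot\mathrm{herdisc}(M)$. Such a factorization can be found by a semidefinite program of polynomial size.*

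**Lemma D.4** (Level-2 inequality; O'Donnell, 2014, Section 9.5). *If $f:\{\pm1\}^n\to\{0,1\}$ has mean $p\in(0,1/e]$, then $\sum_{a<b}\hat f(ab)^2\le e^2p^2\ln^2(1/p)$.*
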